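# Efficient Causal Inference for Continuous Hidden Outcomes from Uncalibrated Binary Proxies with Analytic Response Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy methods yield influence function-based estimators of causal effects on hidden outcomes with finite support. We study a continuous hidden outcome on an interval, measured by $K$ conditionally independent binary proxies. Their response curves are increasing, analytic and uniformly regular, but otherwise unknown. All but one known proxy may depend directly on treatment and confounders. The target is the win probability.

When the outcome density is analytic and bounded below, we show that the identified set has worst-case diameter $e^{-\Theta(K)}$. If the nuisance functions also have Hölder smoothness above $d/2$ in $d$ confounders, then order $\log n$ proxies are necessary and sufficient for uniformly $\sqrt n$-consistent estimation. Our estimator attains the local asymptotic minimax variance, which is the variance for an observed outcome plus an explicit measurement term. For a density of Hölder order $\alpha>5/2$ and confounders with finite support, the required number of proxies is of order $n^{1/(2\alpha+1)}/\log n$.

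## 1 Introduction

Outcomes such as depression, frailty and ability are seen only through imperfect indicators. Guo, Ghassami, Shpitser and Ogburn (2026a) use three conditionally independent proxies to study causal effects on such outcomes, without unbiased measurements or validation data. Their estimators are multiply robust when the outcome has finite support. They leave open the treatment of continuous outcomes, the efficient combination of many proxies, and the estimation of nuisance functions at adequate rates.

These questions meet in a common setting: the outcome is continuous, and the proxies are questionnaire items or diagnostic flags. Finitely many binary proxies cannot satisfy completeness for a continuous outcome, and the effect is generally not identified. Substituting an estimated score for the outcome typically leaves a bias of order $1/K$. This is negligible only if the number $K$ of proxies is much larger than $\sqrt n$.

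We determine how many proxies are needed when their response curves are unknown, increasing and analytic, and at least one known proxy depends on the outcome alone. The target is the win probability, which requires no units for the outcome. Under uniform regularity bounds, an analytic outcome density and enough smoothness in the confounders, the answer is of order $\log n$. With that many proxies we also attain the smallest possible asymptotic variance. If the number of proxies known to depend on the outcome alone diverges, this is the variance attainable with the outcome observed. For densities of Hölder order $\alpha>5/2$ and finitely many confounder values, the answer is of order $n^{1/(2\alpha+1)}/\log n$.

The proofs use one construction twice. We build a weight that is nearly unbiased if either of two measurement models is correct. Building it from two competing laws makes it nearly unbiased under both, which shows that the observed data nearly determine the hidden quantities. Building it from an estimated law removes the first-order bias.

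## 2 Background

### 2.1 Hidden Outcome Model

We observe $n$ independent copies of $O=(A,C,X_1,\dots,X_K)$. Here $A$ is a binary treatment, $C$ is a vector of confounders, and the $X_j$ are binary proxies of a hidden outcome $Y\in[0,1]$. The corresponding directed acyclic graph has edges $C\to A$, $C\to Y$, $A\to Y$ and $Y\to X_j$. Edges from $A$ and $C$ into the proxies are allowed, except as stated in Assumption 3.

Write $S=(A,C)$ and $\pi_a(C)=p(A=a\mid C)$. Let $f(y\mid s)$ be the conditional density of $Y$. The *response curve* of proxy $j$ is
$$p_j(y\mid s)=p(X_j=1\mid Y=y,S=s).$$
We fix constants $B\ge4$ and $r\in(0,1]$. The law and $K$ may vary with $n$. The notation $\lesssim$ hides constants that depend on none of the law, $K$ and $n$.

### 2.2 Confounding Adjustment Formula

**Assumption 1.** For each $a$, we have $\pi_a(C)\ge1/B$, $Y=Y(a)$ when $A=a$, and $Y(a)\perp\!\!\!\perp A\mid C$.

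The potential outcome $Y(a)$ then has density $f_a(y)=\mathbb E[f(y\mid a,C)]$. Let $F_a$ be its distribution function. The *win probability* is
$$\psi=p\{Y(1)>Y'(0)\}=\int F_0f_1,$$
where $Y'(0)$ belongs to an independent unit. Thus $\psi-1/2=\mathbb E[F_0(Y(1))-F_0(Y(0))]$ is the average treatment effect in percentiles of the untreated population. Increasing transformations of $Y$ leave it unchanged.

### 2.3 Related Work

Identification from three proxies goes back to Kruskal (1977) and, under completeness for continuous hidden variables, to Hu and Schennach (2008). Explicit robust weights for hidden variables with finite support appear in Zhou and Tchetgen Tchetgen (2024), Guo et al. (2026a,b), and Egami and Shin (2026). The last paper also studies the gain from additional proxies.

Our measurement model is a smooth version of the monotone item response model of Mokken (1971). Douglas (1997, 2001) proved consistency and identifiability in that model as $K\to\infty$. Jochmans and Weidner (2024) correct the leading bias from using noisy scores. Dhaene and Weidner (2023) study iterated corrections in parametric measurement models. For identical, known curves, Vinayak et al. (2019) found that the mixing distribution can be resolved at scale $\max\{1/K,(K\log n)^{-1/2}\}$. The same scale appears in our results, where the curves are unknown and unequal.

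We use several familiar devices: estimating the terms of a Taylor expansion from independent subsamples (Nemirovski, 2000), the locally best item weights of Birnbaum (1968), and moment matching for lower bounds.

## 3 Full-data Law Identification

**Assumption 2.** The proxies are mutually independent given $(Y,A,C)$.

**Assumption 3 (Reference proxies).** For a known set $\mathcal R$ of indices containing $1$, the curves $p_j(y\mid s)=p_j(y)$, $j\in\mathcal R$, do not depend on $s$.

Some link between the treatment arms is needed. Otherwise $Y$ could be relabeled separately in each arm, changing $\psi$ but not the observed-data law.

Call a function *regular* if it extends holomorphically, with modulus at most $B$, to the complex $r$-neighborhood of $[0,1]$.

**Assumption 4.** Each $p_j(\cdot\mid s)$ is regular. On $[0,1]$ it satisfies $p_j'\ge1/B$ and $1/B\le p_j\le1-1/B$.

**Assumption 5.** Each $f(\cdot\mid s)$ is regular and at least $1/B$ on $[0,1]$.

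These classes are infinite-dimensional. For suitable $B$ and $r$ they contain logistic and probit curves, their mixtures, and truncated normal densities.

To compare laws, we relabel $Y$ as $p_1(Y)$ and call this the *standard scale*. On this scale $p_1(y)=y$, and $Y$ is supported on an unknown interval $J$. This is a choice of units and adds no assumption. Densities are set to zero outside their supports.

**Theorem 3.1 (Stability).** *Let two laws satisfy Assumptions 2–5, and put each on its standard scale. Write*
$$\delta(s)=\sum_{x\in\{0,1\}^K}|p(x\mid s)-\tilde p(x\mid s)|.$$
*For every $\epsilon\in(0,1)$ there is $c>0$ such that, for all $s$,*
$$\|f(\cdot\mid s)-\tilde f(\cdot\mid s)\|_1+\max_j\sup_{J\cap\tilde J}|p_j(\cdot\mid s)-\tilde p_j(\cdot\mid s)|\lesssim\{\delta(s)+e^{-cK}\}^{1-\epsilon}.$$
*The constants depend only on $B$, $r$ and $\epsilon$.*

Up to an exponentially small term, a fitted model therefore recovers the hidden functions at nearly the rate at which it recovers the observed-data law.

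**Theorem 3.2 (Identification).** *Let $w_K$ be the supremum of $|\psi-\tilde\psi|$ over pairs of laws that satisfy Assumptions 1–5 and have the same observed-data law. There are positive constants such that*
$$e^{-c_1K}\le w_K\le c_2e^{-c_3K}.$$
*The lower bound holds even if the response curves are known.*

Both theorems are proved in Appendix C.

## 4 Estimation of Causal Effects

### 4.1 Full-data Influence Function

Put $g_1=F_0$, $g_0=1-F_1$ and $m_a(C)=\mathbb E[g_a(Y)\mid A=a,C]$. If $Y$ were observed, the efficient influence function would be
$$\phi_{\rm full}=\sum_{a=0}^1\left[\frac{\mathbb I(A=a)}{\pi_a(C)}\{g_a(Y)-m_a(C)\}+m_a(C)-\psi\right];$$
see Mao (2018). Its derivative in $Y$ is $\dot\phi=g_A'(Y)/\pi_A(C)$.

Let $w_j=p_j'/\{p_j(1-p_j)\}$. The reference proxies carry Fisher information $I(y)=\sum_{j\in\mathcal R}w_j(y)p_j'(y)$ about $y$. Define
$$\phi^*=\phi_{\rm full}+\frac{\dot\phi}{I(Y)}\sum_{j\in\mathcal R}w_j(Y)\{X_j-p_j(Y)\}.$$
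Its variance, which will be the efficiency bound, is
$$\sigma^2=\mathbb E[\phi_{\rm full}^2]+\mathbb E\left[\frac{\dot\phi^2}{I(Y)}\right].\tag{1}$$

### 4.2 Influence Function Construction

We first construct a nearly unbiased proxy for an analytic function $G(Y)$. Fix $s$ and a group $W$ of $k\ge K/4$ proxies, with curves given on an interval $J$. Let $\|G\|_\rho$ be the supremum of $|G|$ over the complex $\rho$-neighborhood of $J$.

Form disjoint blocks $0,\dots,M$ within $W$. The first two contain $\lfloor k/3\rfloor$ proxies each, and the others contain $\lfloor k/(3M)\rfloor$ each. Let $\bar X_i$ and $\bar p_i$ be the average proxy and average curve in block $i$. Let $\hat y$ minimize $|\bar X_0-\bar p_0(y)|$ over $J$, and set
$$\zeta_i=\bar X_i-\bar p_i(\hat y),\qquad G_0=G,\qquad G_i(z)=\frac{G_{i-1}(z)-G_{i-1}(\hat y)}{\bar p_i(z)-\bar p_i(\hat y)}.$$
The *decoder* is
$$\mathcal D_WG=G(\hat y)+\mathbb I\Big(\sum_{i=1}^M\zeta_i^2\le M\rho^2\Big)\sum_{m=1}^MG_m(\hat y)\,\zeta_1\cdots\zeta_m.$$
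It is a finite linear combination of derivatives of $G$ at $\hat y$, and $\mathcal D_W1=1$.

**Proposition 1.** *Suppose Assumption 2 holds and the curves satisfy Assumption 4 on $J$. There is $\rho_0>0$, and for each $\epsilon\in(0,1)$ a constant $L$, with the following property. If $T\ge L$ and $\rho=L\sqrt{T/K}\le\rho_0$, then $M$ can be chosen so that, for all $y\in J$ and all bounded holomorphic $G$:*

1. $|\mathcal D_WG|\le e^{\epsilon T}\|G\|_\rho$;
2. $|\mathbb E[\mathcal D_WG\mid y,s]-G(y)|\le e^{-T}\|G\|_\rho$;
3. $\mathbb E\big[\sup_{\|G\|_\rho\le1}|\mathcal D_WG-G(y)|^2\mid y,s\big]\le1/T$.

The proof is in Appendix B.

A decoder is sensitive to errors in the curves. To protect against them, take disjoint groups $W,Z,V$, with $|W|,|Z|\ge K/4$ and $\emptyset\ne V\subset\mathcal R$. Write $g[t,u]=\{g(u)-g(t)\}/(u-t)$ for the divided difference, and define
$$h(V;t,u)=\frac{\sum_{j\in V}w_j(t)\{X_j-p_j(t)\}}{\sum_{j\in V}w_j(t)\,p_j[t,u]},$$
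$$\Omega(g)=\mathcal D_W\mathcal D_Z\big\{g(t)+g[t,u]\,h(V;t,u)\big\}.\tag{2}$$
Here $\mathcal D_W$ acts on $t$ and $\mathcal D_Z$ acts on $u$.

The expression in braces is unbiased for $g(Y)$ whenever $Y\in\{t,u\}$. It corresponds to the single-proxy construction of Guo et al. (2026a) for a binary outcome with those two values. Each decoder sets its argument to $Y$ on average, so one correct decoder is enough.

### 4.3 Estimation Framework

**Assumption 6.** We have $C\in[0,1]^d$. As functions of $c$, the quantities $\pi_a(c)$, $f(y\mid a,c)$ and $p_j(y\mid a,c)$ have Hölder norm at most $B$ of some order $\beta>d/2$, for all $y$ in the complex $r$-neighborhood of $[0,1]$.

This is the usual smoothness needed for nuisance rates faster than $n^{-1/4}$. The estimator uses the constants in the assumptions and has three steps.

1. Keep at most $\lceil\log^2n\rceil$ proxies, taking proxy 1 and the other reference proxies first. Within this construction, $K$ is the number kept. Let $V$ contain as many reference proxies as possible, up to $\lfloor K/3\rfloor$. Split the rest evenly into $W$ and $Z$.
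2. Set aside two subsamples of size $\lceil n/\log n\rceil$. On the first, maximize the likelihood over a finite net of the model (Appendix E), and put the fit on its standard scale, with support $\hat J$. Average $\hat f(\cdot\mid a,C)$ over the second to obtain $\hat f_a$ and $\hat F_a$.
3. Let $\hat g_1$ and $\hat g_0$ be the analytic continuations of $\hat F_0$ and $1-\hat F_1$ from $\hat J$. Put $\hat m_a(C)=\int\hat g_a\hat f(\cdot\mid a,C)$. Build $\hat\Omega$ from the fitted curves in stratum $S$, on an interval $\hat J^+$ that extends $\hat J$ by a small fixed amount. Use $T=\log n$ and a small fixed $\epsilon$.

With $\mathbb P_n$ the average over the remaining observations, define
$$\hat\phi_{\rm obs}=\sum_{a=0}^1\left[\frac{\mathbb I(A=a)}{\hat\pi_a(C)}\{\hat\Omega(\hat g_a)-\hat m_a(C)\}+\hat m_a(C)-\int\hat g_a\hat f_a\right],$$
$$\hat\psi=\int\hat F_0\hat f_1+\mathbb P_n\hat\phi_{\rm obs}.\tag{3}$$

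### 4.4 Influence Function Properties

For working curves $\hat p_j$, let
$$\eta_W=n^{-1}+n^\epsilon\sum_{j\in W}\sup_J|\hat p_j(\cdot\mid s)-p_j(\cdot\mid s)|,\qquad\eta_V=\max_{j\in V}\sup_J|\hat p_j-p_j|,$$
and define $\eta_Z$ like $\eta_W$.

**Theorem 4.1 (Product Bias).** *Suppose Assumptions 2–4 hold. Let the working curves satisfy Assumptions 3–4 on an interval containing $J$, with decoders as in Proposition 1 for $T=\log n$. If $\|g\|_\rho+\|g'\|_\rho\lesssim1$ on that interval, then*
$$\mathbb E[\hat\Omega(g)\mid y,s]=g(y)+g'(y)b(y)+O(\eta_W\eta_Z+\eta_W\eta_V+\eta_Z\eta_V),\tag{4}$$
*where $|b|\lesssim\eta_V$ and $b$ depends on neither $s$ nor $g$. Moreover,*
$$\mathbb E\big[\{\hat\Omega(g)-g(y)-g'(y)\hat h(V;y,y)\}^2\mid y,s\big]\lesssim\frac1{\log n}+n^{3\epsilon}(\eta_W+\eta_Z).\tag{5}$$

Appendix D contains the proof. The term $g'b$ amounts to a relabeling of $Y$ shared by both arms, so it cancels to first order in (3).

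**Theorem 4.2 (Asymptotic Normality).** *There are constants $L_0,c_0>0$ such that the following hold under Assumptions 1–6.*

*(i) Along every sequence of laws with $K\ge L_0\log n$,*
$$\hat\psi-\psi=\mathbb P_n\phi^*+o_p(n^{-1/2}),\qquad\sqrt n(\hat\psi-\psi)/\sigma\overset d\longrightarrow\mathcal N(0,1).$$
*The variance $\sigma^2$ is bounded above and away from zero. The sample variance of $\hat\phi_{\rm obs}$ estimates it consistently.*

*(ii) If $K\le c_0\log n$, every estimator has error at least $n^{-1/4}/2$ with probability at least $1/2$ under some law in the model.*

The logarithmic count depends on the smoothness of the outcome density. The next assumption replaces Assumptions 5 and 6.

**Assumption 7.** Each $f(\cdot\mid s)$ is at least $1/B$ on $[0,1]$ and has Hölder norm at most $B$ of order $\alpha>5/2$. The confounder has finite support, and each of its values has probability at least $1/B$.

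**Theorem 4.3 (Finite Smoothness).** *Suppose Assumptions 1–4 and 7 hold, and $K\ge n^\tau$ for some fixed $\tau>0$. The minimax rate in probability for $\psi$ is*
$$n^{-1/2}+(K\log n)^{-(\alpha+1/2)}.$$
*Uniformly $\sqrt n$-consistent estimation is thus possible exactly when $K\gtrsim n^{1/(2\alpha+1)}/\log n$. If $K$ is of larger order than this, a modification of $\hat\psi$ satisfies the conclusions of Theorem 4.2(i).*

Theorems 4.2 and 4.3 are proved in Appendices E and F.

**Theorem 4.4 (Efficiency).** *Let $P_n$ satisfy Assumptions 1–6, or Assumptions 1–4 and 7, with any numbers of proxies. For every sequence of estimators $\check\psi$,*
$$\lim_{H\to\infty}\liminf_{n\to\infty}\ \sup_Q\frac{n\,\mathbb E_Q[\{\check\psi-\psi(Q)\}^2]}{\sigma^2(P_n)}\ge1.$$
*Here $Q$ ranges over laws whose observed-data law is within Hellinger distance $H/\sqrt n$ of that of $P_n$, and which satisfy the same assumptions with a suitable fixed larger $B$ and smaller $r$.*

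Appendix G gives the proof. The second term of (1) is of order $1/|\mathcal R|$. In the settings of Theorem 4.2(i), hiding the outcome therefore costs nothing asymptotically exactly when $|\mathcal R|\to\infty$. Further proxies outside $\mathcal R$ cannot reduce the asymptotic variance.

**Example.** Consider a balanced randomized trial with no confounders and $Y$ uniform in both arms. Let each reference proxy have curve $1/4+y/2$. Then
$$\sigma^2=\frac13+\frac{11}{3|\mathcal R|},$$
where $1/3$ is the asymptotic variance of the oracle Mann–Whitney estimator.

## 5 Conclusion

In uniformly analytic monotone measurement models, a continuous hidden outcome can be studied efficiently without completeness or calibrated proxies. The number of binary proxies required is logarithmic in $n$ for analytic outcome densities. It is polynomial for the Hölder classes considered here.

Several limitations remain. The constants in the proxy counts are not sharp. The preliminary fit over a net is not a practical algorithm, although any fit within the model with the same accuracy could replace it. We have not studied finite-sample performance. Nonanalytic curves, densities with $\alpha\le5/2$, and adaptation to unknown smoothness are open.

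## Appendix A: Preliminaries

Cauchy's estimate bounds the derivatives of regular functions near $[0,1]$. Hence $\operatorname{Re}p_j'\ge1/(2B)$ on a fixed convex neighborhood of $[0,1]$. In particular, $p_1$ has a holomorphic inverse on a fixed neighborhood of $J$.

It follows that the assumptions hold on the standard scale with new constants, and $J\subset[0,1]$ has length bounded below. The bounds on the curves also persist on a slightly larger interval $J^+$. We keep the names $B$ and $r$.

We take $\rho_0\le r/4$ so small that, within $\rho_0$ of the interval in use, $\operatorname{Re}p_j'\ge1/(2B)$ and $h$ is bounded and holomorphic. The second property is available because the numerator and denominator of $h$, divided by $|V|$, have bounded derivatives, and the latter is bounded below for real arguments.

We use four classical facts (DeVore and Lorentz, 1993; Boas, 1954). The first three concern an interval $J\subset[0,1]$ of length bounded below.

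- **(F1)** A function that is bounded and holomorphic on a fixed neighborhood of $J$ is within $O(e^{-cN})$ on $J$ of a polynomial of degree less than $N$.
- **(F2)** A polynomial $Q$ of degree at most $N\ge1$ satisfies $\sup_J|Q|^2\lesssim N^2\int_J|Q|^2$. Within distance $v\le1$ of $J$, it satisfies $|Q|\le e^{c'N\sqrt v}\sup_J|Q|$.
- **(F3)** The Legendre polynomials of $J$ satisfy $|\ell_m|\le1$ on $J$, $\ell_m\ge1$ to its right, and $(-1)^m\ell_m\ge1$ to its left.
- **(F4)** If $|G|\le1$ on $\mathbb R$ and its Fourier transform is supported in $[-\nu,\nu]$, then $|G(z)|+|G'(z)|\le(1+\nu)e^{\nu|\operatorname{Im}z|}$ and $|G(z)|\le e^{\nu|\operatorname{Im}z|}$. We say that $G$ has bandwidth $\nu$.

## Appendix B: Proof of Proposition 1

Condition on $(y,s)$. Take $\|G\|_\rho\le1$ and $1\le M\le T$, so that $\sqrt{M/K}\le\rho/L$. The blocks are nonempty for large $L$. Below, $\Gamma\ge e$ depends only on $B$ and $r$, and may increase from line to line.

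**Size.** On the $\rho$-neighborhood of $J$, we have $|\bar p_i(z)-\bar p_i(\hat y)|\ge|z-\hat y|/(2B)$. We also have
$$|G_{i-1}(z)-G_{i-1}(\hat y)|\le2\|G_{i-1}\|_\rho|z-\hat y|/\rho.$$
This is immediate for $|z-\hat y|\ge\rho$ and follows from Schwarz's lemma otherwise. Therefore $\|G_m\|_\rho\le(4B/\rho)^m$.

When $\sum_i\zeta_i^2\le M\rho^2$, the arithmetic–geometric mean inequality gives
$$|\zeta_1\cdots\zeta_m|\le(M/m)^{m/2}\rho^m\le e^M\rho^m.$$
Thus $|\mathcal D_WG|\le\Gamma^M$.

**Second moment.** Since $|\hat y-y|\le B|\bar X_0-\bar p_0(y)|$, Hoeffding's inequality gives
$$\mathbb E|\hat y-y|^m\le(\Gamma m/K)^{m/2}.\tag{6}$$
Given $\hat y$, the $\zeta_i$ are independent. Their second moments are at most $\Gamma\{1/K+(\hat y-y)^2\}$ for $i=1$, and at most $\Gamma\{M/K+(\hat y-y)^2\}$ otherwise. By Cauchy–Schwarz and (6),
$$\mathbb E(\zeta_1\cdots\zeta_m)^2\le\Gamma^mK^{-1}(M/K)^{m-1}.$$
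The variable
$$\Xi=|\hat y-y|/\rho+\sum_{m=1}^M(4B/\rho)^m|\zeta_1\cdots\zeta_m|$$
bounds $|\mathcal D_WG-G(y)|$ for every such $G$. For large $L$,
$$(\mathbb E\,\Xi^2)^{1/2}\le\frac{\Gamma}{L\sqrt T}\sum_{m\ge0}(\Gamma/L)^m\le T^{-1/2}.$$
This proves part 3.

**Bias.** Put $\Pi_m=\prod_{i=1}^m\{\bar p_i(y)-\bar p_i(\hat y)\}=\mathbb E[\zeta_1\cdots\zeta_m\mid\hat y]$. The recursion for $G_m$ gives
$$G(y)=\sum_{m=0}^{M-1}G_m(\hat y)\Pi_m+G_M(y)\Pi_M.$$
Without the indicator, the decoder therefore has bias $\mathbb E[\{G_M(\hat y)-G_M(y)\}\Pi_M]$. By (6), its modulus is at most $(\Gamma/L)^M$.

To account for the indicator, let $Q=(cK/M)\sum_{i=1}^M\{\bar X_i-\bar p_i(y)\}^2$. For small $c$, Hoeffding's inequality and independence give $\mathbb Ee^Q\le2^M$. Hence $\mathbb EQ^M\le(2M)^M$. Together with (6), this yields
$$\mathbb E\Big(M^{-1}\sum_i\zeta_i^2\Big)^M\le(\Gamma M/K)^M.$$
By Markov's inequality, the indicator is zero with probability at most $(\Gamma/L)^{2M}$. By Cauchy–Schwarz and the bound on $\Xi$, it adds at most $(\Gamma/L)^M$ to the bias.

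Finally take $M=\lfloor\epsilon T/\log\Gamma\rfloor$. Then $\Gamma^M\le e^{\epsilon T}$. For $L$ large and $T\ge L$, we also have $2(\Gamma/L)^M\le e^{-T}$. This proves parts 1 and 2. ∎

## Appendix C: Proofs of Theorems 3.1 and 3.2

Fix $s$ and suppress it. Let $\bar J$ be the smallest interval containing $J\cup\tilde J$. Put $J_0=J\cap\tilde J$, and let $\Delta$ be the length of the symmetric difference of $J$ and $\tilde J$. Norms $\|\cdot\|_\rho$ refer to $\bar J$.

Steps 1–3 use only the lower bounds on $f$ and $\tilde f$, and not their smoothness.

**Step 1: a comparison inequality.** Let $T$ and $\rho$ be as in Proposition 1. Let $(q,\tilde q)$ be $(1,1)$ or $(p_j,\tilde p_j)$ for some $j\ge2$. We claim that
$$\Big|\int G(qf-\tilde q\tilde f)\Big|\lesssim e^{2\epsilon T}(\delta+e^{-T})(\|G\|_\rho+\|G'\|_\rho).\tag{7}$$

Normalize the last factor to one. Choose disjoint groups $W,Z$ that avoid proxies $1$ and $j$. Build $\mathcal D_W$ from the first law and $\tilde{\mathcal D}_Z$ from the second, and set
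$$\Omega=\mathcal D_W\tilde{\mathcal D}_Z\{G(t)+G[t,u](X_1-t)\}.$$
Then $|\Omega|\lesssim e^{2\epsilon T}$.

Under either law, the expression in braces has conditional mean $G(t)+G[t,u](y-t)$ given $Y=y$. This equals $G(y)$ when $t=y$ or $u=y$.

Under the first law, averaging over $W$ therefore gives $G(y)+O(e^{-T})$, uniformly in complex $u$. The other decoder preserves constants and has norm at most $e^{\epsilon T}$. Hence
$$\mathbb E[\Omega\mid y]=G(y)+O(e^{\epsilon T-T}).$$
The same holds under the second law, by averaging over $Z$ first. The expectations of $\Omega$ under the two laws differ by $O(e^{2\epsilon T}\delta)$, as do those of $X_j\Omega$. This proves (7).

**Step 2: choice of parameters.** Let $\rho_1\le\rho_0$ be a small constant, specified below. Put $c=(\rho_1/L)^2$, and define $T$ by $e^{-T}=\delta+e^{-cK}$. We may assume that $T$ exceeds any fixed constant, since otherwise the theorem is trivial. As $T\le cK$, we have $\rho\le\rho_1$.

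By (7), each fixed moment of $f-\tilde f$ tends to zero as $T\to\infty$, uniformly over the model. Approximating the Lipschitz function $\operatorname{dist}(\cdot,\tilde J)$ by Bernstein polynomials gives
$$|J\setminus\tilde J|^2\lesssim\int\operatorname{dist}(y,\tilde J)f(y)\,dy\to0.$$
By symmetry, we may assume $\Delta\le\rho_1$. Then $J_0$ has length bounded below, and all curves are holomorphic and bounded within $r/2$ of $\bar J$.

Choose $N\asymp T$ so that the error in (F1), for $(r/2)$-neighborhoods, is $O(e^{-T})$. This choice does not depend on $\rho_1$. By (F2) and Cauchy's estimate, we can fix $\rho_1$ so small that
$$\|Q\|_\rho+\|Q'\|_\rho\lesssim e^{\epsilon T}\sup_{J_0}|Q|\qquad\text{whenever }\deg Q\le N+1.\tag{8}$$

**Step 3: response curves.** Let $Q$ be a real polynomial of degree less than $N$ that is within $O(e^{-T})$ of $p_j-\tilde p_j$ on $J$. Write
$$(p_j-\tilde p_j)f=(p_jf-\tilde p_j\tilde f)-\tilde p_j(f-\tilde f).$$
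Apply (7) to the two terms, with $G=Q$ and $G=Q\tilde p_j$. By (8) and (F2),
$$N^{-2}\sup_J|Q|^2\lesssim\int Q^2f\lesssim e^{-(1-3\epsilon)T}\sup_J|Q|.$$
Consequently
$$\max_j\sup_J|p_j-\tilde p_j|\lesssim e^{-(1-4\epsilon)T}.\tag{9}$$

**Step 4: densities.** Now use Assumption 5, and let $\ell_m$ be the Legendre polynomials of $J_0$. By (F1) and orthogonality, $\int_{J_0}\ell_m(f-\tilde f)=O(e^{-T})$ for $m\ge N$.

The set $\bar J\setminus J_0$ has at most two components. On each, $f-\tilde f$ has constant sign and modulus at least $1/B$. By (F3), for one of $m=N$ and $m=N+1$, the function $\ell_m(f-\tilde f)$ has the same sign on both. Applying (7) and (8) to this $\ell_m$ gives $\Delta\lesssim e^{-(1-3\epsilon)T}$.

For $m<N$, the same inequalities now give
$$\Big|\int_{J_0}\ell_m(f-\tilde f)\Big|\lesssim e^{-(1-3\epsilon)T}+\Delta e^{\epsilon T}\lesssim e^{-(1-4\epsilon)T}.$$
Parseval's identity on $J_0$, (F1) and the bound on $\Delta$ yield $\|f-\tilde f\|_1\lesssim e^{-(1-5\epsilon)T}$. Renaming $\epsilon$ proves Theorem 3.1. ∎

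**Proof of Theorem 3.2.** For the upper bound, apply Theorem 3.1 with $\delta=0$ and use $|\psi-\tilde\psi|\le\sum_a\|f_a-\tilde f_a\|_1$.

For the lower bound, return to the scale $[0,1]$. Let nothing depend on $C$, and take $\pi_a=1/2$ and $p_j(y)=1/4+y/2$. The observed-data law depends only on the first $K$ moments of each $f_a$. With $\ell_m$ the Legendre polynomials of $[0,1]$ and $t=7^{-K-3}$, set
$$f_0=1+t\ell_{K+1},\qquad f_1^\pm=1\pm t\ell_{K+2}.$$
These satisfy Assumption 5, because $|\ell_m|\le7^m$ within distance one of $[0,1]$. Both signs give the same observed-data law.

The identities $\int_0^y\ell_m=(\ell_{m+1}-\ell_{m-1})/(4m+2)$ and $\int_0^1\ell_m^2=1/(2m+1)$ give
$$\psi^+-\psi^-=\frac{t^2}{(2K+3)(2K+5)}\ge e^{-c_1K}.\qquad∎$$

## Appendix D: Proof of Theorem 4.1

Fix $(y,s)$, and define $\Lambda_WG=\mathbb E[\hat{\mathcal D}_WG\mid y,s]-G(y)$. Then $\Lambda_W1=0$.

The true and working laws of group $W$ differ by at most $2\sum_{j\in W}|\hat p_j-p_j|$ in $L^1$. Proposition 1 therefore gives $|\Lambda_WG|\lesssim\eta_W\|G\|_\rho$. Define $\Lambda_Z$ in the same way.

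The conditional mean of the expression in braces in (2) is $H_0+H_1$, where $H_0(t,u)$ is obtained by replacing each $X_j$ with $\hat p_j(y)$. Substitution shows that $H_0(y,u)=H_0(t,y)=g(y)$. Its contribution to $\mathbb E[\hat\Omega\mid y,s]$ is thus
$$g(y)+\Lambda_W\Lambda_ZH_0=g(y)+O(\eta_W\eta_Z).$$

The remainder $H_1$ is holomorphic and $O(\eta_V)$. Its contribution is
$$H_1(y,y)+O\{\eta_V(\eta_W+\eta_Z+\eta_W\eta_Z)\}.$$
Here $H_1(y,y)=g'(y)b(y)$ with $b(y)=\mathbb E[\hat h(V;y,y)\mid y]$, which is free of $s$ by Assumption 3. Since $\eta_V\le1$, this proves (4).

Let $\Xi_W$ and $\Xi_Z$ be the suprema in part 3 of Proposition 1. The difference in (5) is $O(\Xi_W+\Xi_Z+\Xi_W\Xi_Z)$ for every value of $V$. Under the working laws of $W$ and $Z$, its second moment is $O(1/\log n)$. Its square is $O(n^{4\epsilon})$, so passing to the true laws adds $O\{n^{3\epsilon}(\eta_W+\eta_Z)\}$. ∎

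## Appendix E: Proof of Theorem 4.2

Part (ii) follows from the two laws in the proof of Theorem 3.2, with $c_0=1/(4c_1)$. We prove part (i).

**Preliminary fit.** Let $\mathcal N$ be a finite subset of the model that approximates every member uniformly, within $t_1$ for $f$ and within $t_2$ for $\pi$ and the curves. Maximize the likelihood of $(A,X)$ given $C$ over $\mathcal N$, using $n'=\lceil n/\log n\rceil$ observations.

All components are bounded below. Some candidate therefore has Kullback–Leibler divergence $\kappa\lesssim t_1^2+Kt_2^2$ from the truth, for the full data and hence for the observed data.

Let $\mathsf H^2$ be the squared Hellinger distance from the truth, averaged over $C$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that some candidate with $\mathsf H^2>x$ has likelihood ratio at least $e^{-n'x/2}$ is at most $|\mathcal N|e^{-n'x/4}$.

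The nearby candidate has ratio below $e^{-n'x/2}$ with probability at most $2(n'\kappa+1)/(n'x)$. This follows because the positive part of its negative log likelihood ratio has mean at most $n'\kappa+1$. The maximizer thus satisfies
$$\mathsf H^2=O_p\{t_1^2+Kt_2^2+(1+\log|\mathcal N|)/n'\}.\tag{10}$$
By positivity, $\mathsf H$ bounds the $L^2$ norms of $\hat\pi_a(C)-\pi_a(C)$ and $\delta(a,C)$, up to a constant.

Take $t_1=t_2=n^{-\beta/(2\beta+d)}$. To construct the net, truncate each Chebyshev expansion in $y$ at degree $O(\log n)$. The coefficients lie in a Hölder ball in $c$, whose uniform $t$-entropy is $O(t^{-d/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). As $K\le\lceil\log^2n\rceil$, (10) gives $\mathsf H=O_p(t_1)$ up to a power of $\log n$.

**Nuisance rates.** Fix $\gamma$ with $1/4<\gamma<\beta/(2\beta+d)$. For large $L_0$, Theorem 3.1 and Jensen's inequality show that the left side of that theorem is $O_p(n^{-\gamma})$ in $L^2(C)$, for each $a$.

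Since $\Delta\lesssim\|f(\cdot\mid s)-\hat f(\cdot\mid s)\|_1$ for every $s$, we also have $\Delta=O_p(n^{-\gamma})$. Thus $J\subset\hat J^+$ with probability tending to one. The bound on the curves extends from $J\cap\hat J$ to $J$ by Lipschitz continuity.

The second subsample adds an error of $O_p(n'^{-1/2})$ to $\hat f_a$ in $L^1$. Hence both
$$u_n=\sup_{J\cup\hat J}\big\{|\hat g_1-F_0|+|\hat g_0-1+\hat F_1|\big\}+\|\hat\pi_1-\pi_1\|_2+\eta_V$$
and
$$v_n=\sum_a\Big\{\|\hat f_a-f_a\|_1+\int_J|\hat g_a'-g_a'|+\big\|\,\|(\hat f-f)(\cdot\mid a,C)\|_1\big\|_2\Big\}$$
are $O_p(n^{-\gamma})$.

Build the decoders with $\epsilon<\min(\gamma-1/4,\,1/12)$. Increase $L_0$ if needed so that $\rho\le\rho_0$. Then
$$\|\eta_W\|_2+\|\eta_Z\|_2+\eta_V=o_p(n^{-1/4}).\tag{11}$$

**Bias.** Condition on both subsamples. By (4) and (11),
$$\mathbb E\hat\psi-\psi=R_1+R_2+R_3+o_p(n^{-1/2}),$$
where
$$R_1=\sum_a\mathbb E\Big[\Big(\frac{\pi_a}{\hat\pi_a}-1\Big)\int\hat g_a\,(f-\hat f)(\cdot\mid a,C)\Big],$$
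$$R_2=\int\hat F_0\hat f_1-\psi+\sum_a\int\hat g_a(f_a-\hat f_a),$$
$$R_3=\sum_a\mathbb E\Big[\frac{\mathbb I(A=a)}{\hat\pi_a}\hat g_a'(Y)b(Y)\Big].$$

Cauchy–Schwarz gives $|R_1|\lesssim u_nv_n$. Integration by parts gives
$$R_2=\int(\hat g_1-F_0)(f_1-\hat f_1)+\int(\hat g_0-1+\hat F_1)(f_0-\hat f_0),$$
so $|R_2|\le u_nv_n$.

If $\hat\pi_a$ and $\hat g_a$ were replaced by their true values, $R_3$ would equal $\int b\,(f_0f_1-f_1f_0)=0$. Hence $|R_3|\lesssim\eta_V(u_n+v_n)$. Altogether,
$$|\mathbb E\hat\psi-\psi|\lesssim u_n(u_n+v_n)+o_p(n^{-1/2}),\tag{12}$$
which is $o_p(n^{-1/2})$.

**Stochastic term.** The curves have bounded second derivatives, so $\eta_V\to0$ implies $\max_{j\in V}\sup_J|\hat p_j'-p_j'|\to0$. Therefore $\hat h(V;Y,Y)-h(V;Y,Y)\to0$ uniformly, in probability. By (5) and (11),
$$\|\hat\phi_{\rm obs}-\phi_{\rm full}-\dot\phi\,h(V;Y,Y)\|_2=o_p(1).$$

If $V=\mathcal R$, then $\phi_{\rm full}+\dot\phi\,h(V;Y,Y)=\phi^*$. Otherwise $|\mathcal R|\ge|V|\gtrsim\log n$, and both functions are within $o(1)$ of $\phi_{\rm full}$ in $L^2$. In either case $\|\hat\phi_{\rm obs}-\phi^*\|_2=o_p(1)$.

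Chebyshev's inequality and (12) now give the expansion of $\hat\psi$. The functions $\phi^*$ are uniformly bounded. Also $\sigma^2\ge\mathbb E[A\operatorname{Var}\{F_0(Y)\mid S\}]$, which is bounded below. The Lindeberg theorem gives normality, and the $L^2$ approximation gives consistency of the sample variance. ∎

## Appendix F: Proof of Theorem 4.3

Put $N=n^{1/(2\alpha+1)}$. An exponent followed by "$+$" may be increased by an arbitrarily small amount, governed by $\epsilon$.

**Preliminary fit.** Keep at most $\lceil N\rceil$ proxies, which does not change the order of the claimed rate. Use a net with $t_1=N^{-\alpha}$ and $t_2=1/n$. Then $\log|\mathcal N|\lesssim N+K\log^2n$.

By (10), $\max_s\delta(s)$ and $\|\hat\pi_1-\pi_1\|_2$ are $O_p(N^{-\alpha+})$. Steps 2 and 3 of Appendix C give $\Delta=o_p(1)$ and the rate $N^{-\alpha+}$ for the curves on $J$. Thus $\eta_W$ and $\eta_Z$ are $O_p(N^{1-\alpha+})$. Since $\alpha>5/2$, (11) holds.

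**Densities.** Take $T=\log n$ and $\nu=\epsilon T/\rho\asymp\sqrt{K\log n}$, and fix a stratum. By (7) and (F4), with probability tending to one,
$$\Big|\int G(f-\hat f)\Big|\lesssim N^{1/2-\alpha+}\sup_{\mathbb R}|G|\lesssim\nu^{-\alpha-1}\sup_{\mathbb R}|G|\tag{13}$$
for all bounded $G$ of bandwidth $\nu$. We apply this with three choices of $G$.

First, let $\omega$ be a strictly positive Schwartz function of bandwidth one. Let $Q$ be the orthogonal polynomial of degree $\lfloor\alpha\rfloor+1$ for the weight $\omega$ on $(0,\infty)$. Its zeros are positive, so $Q\omega$ has constant sign on $(-\infty,0]$.

Take $G(y)=(Q\omega)\{\nu(y-y_0)\}$, with $y_0$ the left endpoint of $J_0=J\cap\hat J$. By Taylor expansion, orthogonality and rapid decay, the integral in (13) over $y>y_0$ is $O(\nu^{-\alpha-1})$. If the two left endpoints differ by $\Delta'$, the integral over $y<y_0$ has modulus at least a constant times $\min(\Delta',1/\nu)$. The same argument applies on the right. Hence $\Delta\lesssim\nu^{-\alpha-1}$.

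Second, for any $y_0\in J_0$, choose $Q$ of degree at most $\lfloor\alpha\rfloor$ such that
$$\int_{\nu(J_0-y_0)}x^iQ(x)\omega(x)\,dx=\mathbb I(i=0),\qquad0\le i\le\lfloor\alpha\rfloor.$$
Its coefficients are bounded, because the domain contains $[0,1]$ or $[-1,0]$. The corresponding $G$ satisfies
$$\int G(f-\hat f)=\nu^{-1}(f-\hat f)(y_0)+O(\nu^{-\alpha-1}+\Delta).$$
Thus $\sup_{J_0}|f-\hat f|\lesssim\nu^{-\alpha}$, and $\|f-\hat f\|_1\lesssim\nu^{-\alpha}$.

Third, let $\varphi$ be a real Schwartz function of bandwidth one whose Fourier transform equals one near zero. Put $\varphi_\nu(x)=\nu\varphi(\nu x)$, and let $E$ be the difference of the two distribution functions. Applying (13) to translates of the primitive of $\varphi_\nu$ gives $|E*\varphi_\nu|\lesssim\nu^{-\alpha-1}$. Also
$$|E(x)-E(x')|\lesssim\nu^{-\alpha}|x-x'|+\Delta.$$
It follows that $\sup|E|\lesssim\nu^{-\alpha-1}$.

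**Upper bound.** Extend $\hat F_0$ and $1-\hat F_1$ from $\hat J$ to compactly supported functions with bounded Hölder norm of order $\alpha+1$. Define $\hat g_1$ and $\hat g_0$ by convolving these extensions with $\varphi_\nu$. This changes the functions by $O(\nu^{-\alpha-1})$ and their derivatives by $O(\nu^{-\alpha})$.

We next check the norm condition of Theorem 4.1. Each of $\hat g_a$ and $\hat g_a'$ is a bounded function of bandwidth $1/\rho$, obtained by convolving with $\varphi_{1/\rho}$, plus a function of bandwidth $\nu$ and size $O(\rho^\alpha)$. By (F4),
$$\|\hat g_a\|_\rho+\|\hat g_a'\|_\rho\lesssim1+n^\epsilon\rho^\alpha.$$
This is bounded for small $\epsilon$, since $K$ grows at least as a power of $n$.

The argument of Appendix E now applies with $u_n=O_p(\nu^{-\alpha-1})$ and $v_n=O_p(\nu^{-\alpha})$. It gives
$$\hat\psi-\psi=\mathbb P_n\phi^*+O_p\{(K\log n)^{-(\alpha+1/2)}\}+o_p(n^{-1/2}).$$
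This proves the upper bound and the final assertion of the theorem.

**Lower bound.** The term $n^{-1/2}$ follows by comparing two points at distance of order $n^{-1/2}$ in the submodel of Appendix G. For the other term we may assume $K\le N$.

Work on the standard scale with $J=[1/4,3/4]$, $p_j(y)=y$, $\pi_a=1/2$ and no dependence on $C$. Redefine
$$T=128\log n,\qquad\nu=\sqrt{32K\log n},\qquad\chi(z)=\sqrt{T/\pi}\int_{3/8}^{5/8}e^{-T(z-t)^2}dt.$$
Then $|\chi(y+iv)|\le e^{Tv^2}\chi(y)$, and $\chi\le n^{-2}$ at the endpoints of $J$.

Let $P_z(x)=\prod_jz^{x_j}(1-z)^{1-x_j}$. For $z=y+iv$ with $y\in J$,
$$\sum_x|P_z(x)|=(|z|+|1-z|)^K\le e^{3Kv^2}.$$
For large $n$ we have $T\le K$, so
$$\sum_x|\chi(z)e^{i\nu z}P_z(x)|\le\chi(y)e^{4Kv^2-\nu v}.$$
Shift the integral over $J$ to height $\nu/(8K)$. On the top and both sides of the resulting rectangle, this bound is at most $n^{-2}$. Hence
$$\sum_x\Big|\int_J\chi(y)e^{i\nu y}P_y(x)\,dy\Big|\lesssim n^{-2}.\tag{14}$$

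For a small constant $\kappa>0$, set $q_0=\kappa\nu^{-\alpha}\chi\cos(\nu y)$ and $q_1=\kappa\nu^{-\alpha}\chi\sin(\nu y)$. Center each on $J$, which by (14) changes it by $O(n^{-2})$.

Since $|\chi^{(i)}|\lesssim\nu^i$, the densities $f_0=2+q_0$ and $f_1^\pm=2\pm q_1$ satisfy Assumption 7 after rescaling to $[0,1]$. By (14), the two laws of the sample are at total variation distance $O(1/n)$.

Integration by parts gives
$$F_0(y)=2(y-1/4)+\kappa\nu^{-\alpha-1}\{\chi(y)\sin(\nu y)+o(1)\}.$$
Also $\int yq_1=O(n^{-2})$ by (14), and $\int_J\chi^2\sin^2(\nu y)\to1/8$. Therefore
$$\psi^+-\psi^-=2\int F_0q_1\asymp\nu^{-2\alpha-1}.$$
Every estimator errs by at least half this amount, with probability at least $1/2-o(1)$, under one of the two laws. ∎

## Appendix G: Proof of Theorem 4.4

Work on the scale $[0,1]$ and fix $\epsilon>0$. Choose polynomials $q_a$ that vanish at $0$ and $1$ and are within $\epsilon$ of $g_a'$ in $L^2$. The $g_a'$ are uniformly bounded and Lipschitz, so the degrees and coefficients can be bounded in terms of $\epsilon$. Put
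$$\xi(y,a,c)=\frac{q_a(y)}{\pi_a(c)I(y)}.$$
This is holomorphic in $y$ on a fixed neighborhood of $[0,1]$, with bounds that do not depend on $K$ or $n$.

Define a submodel $Q_t$ as follows.

1. Draw $(Y^\circ,A,C)$ with density $1+t\phi_{\rm full}$ relative to $P_n$.
2. Set $Y=Y^\circ+t\xi(Y^\circ,A,C)$.
3. Draw the proxies independently, with success probabilities $p_j(Y)$ for $j\in\mathcal R$ and $p_j(Y^\circ\mid S)$ otherwise.

For $|t|$ small in terms of $\epsilon$, the map $Y^\circ\mapsto Y$ is an increasing bijection of $[0,1]$ in every stratum. Its inverse is holomorphic in $y$ and in $t/\pi_a(c)$. Expressed in terms of $Y$, the law $Q_t$ therefore satisfies the assumptions with fixed relaxed constants. Hölder smoothness in $c$ is preserved under this composition by Cauchy's formula, and the reference curves are unchanged.

The Fisher information of $(Y^\circ,O)$ at $t$ is
$$\mathbb E\Big[\frac{\phi_{\rm full}^2}{1+t\phi_{\rm full}}\Big]+\mathbb E_{Q_t}[\xi^2I(Y^\circ+t\xi)]=\sigma^2+O(\epsilon)+O_\epsilon(|t|),$$
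because $1/I$ and $I'/I$ are uniformly bounded. In particular, the observed-data law of $Q_t$ is within Hellinger distance $O(|t|)$ of that of $P_n$.

The conditional densities of $Y$ have two uniformly bounded derivatives in $t$. Hence
$$\frac d{dt}\psi(Q_t)=\mathbb E[\phi_{\rm full}^2]+\mathbb E[\dot\phi\,\xi]+O_\epsilon(|t|)=\sigma^2+O(\epsilon)+O_\epsilon(|t|).$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared prior mean of this derivative, divided by the sum of the mean sample information and the prior information. Apply it to a sample of $(Y^\circ,O)$, with the squared-cosine prior on $|t|\le H'/\sqrt n$. That prior has information $n\pi^2/H'^2$. We obtain
$$\sup_{|t|\le H'/\sqrt n}n\,\mathbb E_{Q_t}[\{\check\psi-\psi(Q_t)\}^2]\ge\frac{\{\sigma^2+O(\epsilon)+o(1)\}^2}{\sigma^2+O(\epsilon)+o(1)+\pi^2/H'^2}.$$
Since $\sigma^2$ is bounded above and away from zero, letting $n\to\infty$, then $H'\to\infty$, and then $\epsilon\to0$ proves the theorem. ∎
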